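# Global Optimization with Arbitrarily Stiff Nonlinear Kinetics under Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mass-conserving kinetic models in which reversible mass-action reactions of any order run at arbitrary speeds, alongside other polynomial dynamics of bounded speed. The reversible reactions are assumed to satisfy detailed balance with equilibrium constants in a compact range, and the initial concentrations are assumed positive. We prove that the total net turnover of the reactions is bounded independently of the rate constants. It follows that the states are analytic on complex neighborhoods of fixed relative size about all rate constants, which gives state bounds and convex relaxations whose accuracy does not depend on stiffness. For each fixed model, polynomial point and integral objectives can then be optimized globally over unbounded ranges of rate constants, to tolerance ε, in time polynomial in the input length and log(1/ε). The same problem is undecidable for a fixed model without detailed balance, and for a fixed model whose initial concentrations may vanish.

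**Key words:** Convex relaxations, detailed balance, dynamic optimization, stiff differential equations

## 1. Introduction

Rate constants in a chemical mechanism are often unknown over many orders of magnitude. To reject a mechanism, or to certify its best fit to data, one must therefore optimize globally over a family of differential equations whose stiffness is practically unlimited. Deterministic methods do this by enclosing the solutions over boxes of parameters. Their cost depends on how small a box must be before its enclosure is informative.

Singer and Barton (2006) developed a branch-and-bound method for such problems from affine relaxations of the states. They identified the explosion of state bounds for nonquasimonotone systems as a principal obstacle, and countered it with natural bounds, such as those given by conservation of mass. Scott and Barton (2010, 2013), Shen and Scott (2017), and Song and Khan (2022) tightened the bounds and relaxations considerably. Natural bounds keep an enclosure finite, but they need not keep it narrow. Without further dominance conditions, the error estimates for relaxations of this kind grow exponentially with the product of the horizon and a Lipschitz constant (Schaber et al., 2019), and hence with the rate constants.

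Other approaches use stability. Houska et al. (2015) obtain stable enclosures for asymptotically stable systems when the uncertainty is small enough, with a threshold that depends on the system. Wilhelm et al. (2019) globally optimize stable implicit discretizations of stiff systems, so their guarantee concerns the discretized model. General complexity bounds still depend on stiffness. The bound of Pouly and Graça (2016) for one integration is polynomial in the magnitudes of the rate constants, and the covering bound of Zhang and Yap (2026) is exponential in a logarithmic norm. Stability in a fixed norm cannot be expected for nonlinear kinetics: even $A+X\rightleftharpoons 2X$ has a positive Jacobian eigenvalue proportional to its rate constant when $X$ is scarce.

A separate literature uses detailed balance, the restriction that thermodynamics places on reversible reactions. Bothe (2003) and Mielke et al. (2021) prove convergence as a group of reactions becomes infinitely fast. De Greef et al. (2016) bound the linearized response about an equilibrium independently of the rates. These results do not control parametric dependence far from equilibrium, uniformly over all combinations of time scales.

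This paper proves that, for positive initial concentrations, detailed balance removes the dependence on stiffness. The key step is a natural bound on the integrals of the absolute net reaction rates (Section 3). It yields uniform state bounds and relaxations (Section 4), a reduction of unbounded parameter ranges to bounded ones (Section 5), and a polynomial-time global algorithm for each fixed model (Section 6). Section 7 shows that if detailed balance or positivity is dropped, there may be no algorithm at all. The constants depend on the model and are not usefully estimated here, and the degree of the polynomial grows with the number of parameters.

## 2. Problem Formulation

Throughout, $|\cdot|$ is the maximum norm, $\circ$ is the componentwise product, and scalar functions act on vectors componentwise.

A *model* has $n$ species and $m$ reversible reactions with reactant and product vectors $\alpha_r,\beta_r\in\mathbb N^n$. Put $\gamma_r=\beta_r-\alpha_r$. On $0\le t\le1$, the concentrations $x(t,k,p)$ satisfy

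$$
\begin{aligned}
\dot x&=h(t,x,p)+\sum_{r=1}^m\gamma_rJ_r,\qquad x(0)=x_0(p),\\
J_r&=\kappa_r\left(e^{b_r^+(t,p)}x^{\alpha_r}-e^{b_r^-(t,p)}x^{\beta_r}\right).
\end{aligned}\tag{1}
$$

Here $k\in[0,\infty)^q$ is the vector of rate constants and $\kappa_r=k_{j(r)}$, so reactions may have separate constants or share them. The other parameters $p$ range over a compact, nondegenerate rational box $P\subset\mathbb R^{n_p}$. The functions $h,b_r^\pm,x_0$ are polynomials. Their coefficients, and those of $g$ below, are real numbers computable in polynomial time. We use three assumptions.

**(A1) Mass balance.** For $x\ge0$, $h_i\ge0$ whenever $x_i=0$. There is a positive vector $\varpi$ with $\varpi\cdot\gamma_r=0$ for all $r$ and $\varpi\cdot h\le \text{const}\,(1+\varpi\cdot x)$ for $x\ge0$.

**(A2) Detailed balance.** There is a polynomial vector $g(t,p)$ with $b_r^--b_r^+=\gamma_r\cdot g$ for all $r$.

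**(A3) Positivity.** $x_0(p)>0$ for all $p\in P$.

The vector $g$ holds the standard chemical potentials. Separating it from the rate constants is customary in thermodynamically consistent modeling (Ederer and Gilles, 2007). No thermodynamic condition is placed on $h$, which may contain feeds, outflows and irreversible reactions.

**PROBLEM 2.1.** Fix a model. An instance consists of the following data:

- a product $K\subseteq[0,\infty)^q$ of nondegenerate closed intervals, bounded or unbounded, with rational finite endpoints;
- rational times $t_l\in(0,1]$;
- rational polynomials $\phi_{il}$ and $\ell_i$, given by their full coefficient lists.

With

$$
F_i(k,p)=\sum_l\phi_{il}(x(t_l,k,p),p)+\int_0^1\ell_i(t,x(t,k,p),p)\,dt,
$$

minimize $F_0$ over $K\times P$ subject to $F_i\le0$, $i=1,\dots,n_c$.

Let $F^*$ be the infimum, with $F^*=+\infty$ for an infeasible instance. An *ε-solution* is either a correct declaration of infeasibility, or a rational point of $K\times P$ with $F_0\le F^*+\varepsilon$ and $F_1,\dots,F_{n_c}\le\varepsilon$, together with its objective value to within $\varepsilon$.

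**THEOREM 2.2.** *For each fixed model satisfying (A1)–(A3), a deterministic algorithm finds an ε-solution of Problem 2.1 in a number of bit operations polynomial in the length of the instance and $\log(1/\varepsilon)$. This includes $K=[0,\infty)^q$.*

Assumptions (A1)–(A3) are in force in Sections 3–6. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on the model, but never on $k$, $p$ or the instance.

Define the potentials $\mu=g+\log x$, the affinities $a_r=\gamma_r\cdot\mu$, and $X=\operatorname{diag}(x)$. By (A2),

$$
J_r=-\kappa_r\lambda_ra_r,\qquad
\lambda_r(t,\mu,p)=e^{b_r^+-\alpha_r\cdot g}\int_0^1e^{(\alpha_r+s\gamma_r)\cdot\mu}\,ds>0,\tag{2}
$$

and (1) becomes

$$
X\dot\mu=\sum_r\gamma_rJ_r+h+X\dot g.\tag{3}
$$

## 3. Development of Natural Bounds

### 3.1. BOUNDS ON THE CONCENTRATIONS

We first need a positive lower bound on the concentrations. Bounds of this type come from the invariant regions of Craciun (2026) and OpenAI (2026). The next lemma is a version of the affine approximation lemma in the latter work, and its use as a barrier follows that work as well. Appendix A gives a proof for completeness.

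**LEMMA 3.1.** *Let $E:[-1,0]^n\to(0,\infty)$ be any function. There are a finite set $W\subset[-1,0]^n$ and numbers $c_w(L)$ such that, for all sufficiently large $L$ and all $u\in[-1,0]^n$, every $w\in W$ maximizing $w\cdot e^{Lu}-c_w(L)$ satisfies $|u-w|<E(w)$.*

**THEOREM 3.2.** *There are constants $0<x^L<x^U$ such that, for every $(k,p)$, the solution of (1) exists on $[0,1]$ and has all components in $[x^L,x^U]$.*

*Proof.* While $x>0$, (A1) and Gronwall's inequality give $x_i\le x^U$. Moreover $h+C_1x\ge0$ on $[0,x^U]^n$ for some $C_1>0$. Put $y=xe^{C_1(t-1)}/x^U\in(0,1]^n$. Then $|\mu-\log y|\le C$, and $\dot y$ is a positive multiple of $\sum_r\gamma_rJ_r+(h+C_1x)$.

Choose $E(w)\le1/2$ so small that $|u-w|<E(w)$ implies
$$|\gamma\cdot(u-w)|<|\gamma\cdot w|/2$$
whenever $\gamma$ is a reaction vector or a coordinate vector with $\gamma\cdot w\ne0$. Apply Lemma 3.1, and set $u=L^{-1}\log y$ and $V(y)=\max_{w\in W}(w\cdot y-c_w(L))$.

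Since $W$ is finite, one large $L$, independent of $(k,p)$, ensures two properties. First, while $u\in[-1,0]^n$, the affinity $a_r$ has the sign of $\gamma_r\cdot w$ for every maximizer $w$ with $\gamma_r\cdot w\neq0$. Second, $u(0)$ is so close to zero that the only maximizer at $t=0$ is $w=0$.

The first property, (2), and $w\le0$ give $w\cdot\dot y\le0$ for every maximizer. Hence $V(y(t))\le V(y(0))=-c_0(L)$, so $w=0$ remains a maximizer. Consequently $|u|<1/2$ throughout, which gives the lower bound and existence on $[0,1]$. □

In particular, $\mu$ is bounded and $c\le\lambda_r\le C$.

### 3.2. A BOUND ON THE NET TURNOVER

The free energy $\sum_ix_i(\mu_i-1)$ is bounded, and its derivative is $-\sum_r|J_ra_r|+\mu\cdot h+x\cdot\dot g$. Therefore

$$
\int_0^1\sum_r|J_ra_r|\,dt\le C.\tag{4}
$$

The Cauchy–Schwarz inequality now gives only $\int|J_r|\le C\sqrt{\kappa_r}$, because a reaction near equilibrium can carry a large flux with little dissipation. We show that nearly equilibrated reactions carry only as much flux as the rest of the system imposes on them.

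For $I\subseteq\{1,\dots,m\}$, consider on an interval $[s,t]$ any system

$$
X(\tau)\dot\eta=\sum_{r\in I}\gamma_rJ_r+f,\qquad J_r=-d_r(\tau)a_r,\qquad a_r=\gamma_r\cdot\eta.\tag{5}
$$

Here $X$ is continuous and diagonal with entries in $[x^L,x^U]$, while $f$ and $d_r\ge0$ are integrable. Equation (3) has this form. We seek the estimate

$$
\int_s^t\sum_{r\in I}|J_r|\le C_0\Big(\max_{r\in I}|a_r(s)|+\int_s^t|f|\Big),\tag{6}
$$

with $C_0\geq 1$ independent of the $d_r$. Write

$$
\Theta(s,t)=\int_s^t\Big(\sum_{r\in I}|J_r|+|f|\Big),\qquad
\Delta(s,t)=\int_s^t\Big(\sum_{r\in I}|J_ra_r|+|f|\Big).
$$

**LEMMA 3.3.** *Fix a solution of (5). Suppose that, for every $I'\subseteq I$ with $\max_{I'}|a_r(s)|<1$, estimate (6) holds on each $[s,t']\subseteq[s,t]$ for all systems with index set $I'$ and the same $X$. If $\Theta(s,t)\ge\theta_0$ with $0<\theta_0\le1$, then $\Delta(s,t)\ge c\theta_0^2$, where $c$ depends only on $C_0$ and the model.*

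*Proof.* Choose $C_1\ge1$ with $|\gamma_r|\le C_1$ and $|\dot a_r|\le C_1(\sum_I|J_i|+|f|)$ for all $r$. Put $M=4C_0C_1$. One of the $m+1$ disjoint intervals $(\theta/M,\theta)$, with $\theta=\theta_0M^{-i}$ and $0\le i\le m$, contains none of the numbers $|a_r(s)|$. Fix this $\theta$, and let $I'=\{r\in I:|a_r(s)|\le\theta/M\}$.

Choose $t'$ with $\Theta(s,t')=\theta/(2C_1)$. Then $|a_r|\ge\theta/2$ on $[s,t']$ for $r\in I\setminus I'$. Put $\Theta'=\int_s^{t'}(\sum_{I\setminus I'}|J_r|+|f|)$. Treating the reactions outside $I'$ as forcing and applying (6) gives

$$
\frac{\theta}{2C_1}\le\frac{C_0\theta}{M}+(1+C_0C_1)\Theta'
=\frac{\theta}{4C_1}+(1+C_0C_1)\Theta'.
$$

Thus $\Theta'\ge c\theta$, and $\Delta(s,t)\ge\theta\Theta'/2\ge cM^{-2m}\theta_0^2$. □

For constant $X$, the following lemma is a continuous-time counterpart of the finite length theorem for relaxed projections of Güntürk and Thao (2019).

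**LEMMA 3.4.** *There are $C_0,\delta_0>0$ such that (6) holds for every system (5) with $\|X(\tau)-X(s)\|\le\delta_0$ on $[s,t]$.*

*Proof.* First let $X$ be constant, and use induction on $|I|$. The empty set is trivial. By variation of constants and Fubini's theorem, it suffices to treat $f=0$. Define

$$
\mathcal E=\min\{(\eta-\zeta)^TX(\eta-\zeta):\ \gamma_r\cdot\zeta=0\text{ for all }r\in I\}.
$$

Then $c\max_Ia_r^2\le\mathcal E\le C\max_Ia_r^2$ and $\dot{\mathcal E}=-2\sum_I|J_ra_r|$. If $\mathcal E$ reaches zero, all later fluxes vanish.

Divide $[s,t]$ into phases. A phase starting at $s_i$ ends when its turnover $\int\sum_I|J_r|$ reaches $A_i=\max_I|a_r(s_i)|$. Apply Lemma 3.3 to $\eta/A_i$ with $\theta_0=1$. The sets $I'$ in its hypothesis are proper subsets of $I$, so the induction hypothesis applies. Each completed phase therefore lowers $\mathcal E$ by at least $cA_i^2$, a fixed fraction of $\mathcal E(s_i)$. Summing a geometric series gives $\sum_iA_i\le CA_0$, which is (6).

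For variable $X$, freeze it at $X(s)$ and add $(X(s)-X(\tau))\dot\eta$ to the forcing. This term is at most $C\delta_0(\sum_I|J_r|+|f|)$ and can be absorbed when $\delta_0$ is small. □

**THEOREM 3.5.** *For all $k\in[0,\infty)^q$ and $p\in P$,*

$$
\int_0^1\Big(\sum_r|J_r|+|\dot x|+|\dot\mu|\Big)dt\le C.
$$

*Proof.* Regard (3) as a system (5) with bounded forcing $f=h+X\dot g$. By (4), $\Delta(0,1)\le C$. Since $|\dot x|\le C(1+\sum_r|J_r|)$, there is $\theta_0\in(0,1]$ such that $X$ varies by at most $\delta_0$ on any interval with $\max\{t-s,\Theta(s,t)\}\le\theta_0$.

Partition $[0,1]$ into intervals on which this maximum equals $\theta_0$, allowing a smaller last interval. At most $1/\theta_0$ of them have length $\theta_0$. By Lemmas 3.3 and 3.4, at most $C/\theta_0^2$ have $\Theta=\theta_0$. Hence $\Theta(0,1)\le C$. The other two bounds follow from (1) and (3). □

**EXAMPLE 3.6.** Give each step of the cycle $A\rightleftharpoons B\rightleftharpoons C\rightleftharpoons A$ forward constant $2k$ and reverse constant $k$, and start from $(1,1,1)$. The state is stationary, but the total net turnover is $3k$. Thus Theorem 3.5 fails without (A2).

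## 4. Nonexploding Bounds and Convex Relaxations

### 4.1. STATE BOUNDS

Let $x$ and $y$ solve (1) for $(k,p)$ and $(k',p)$, with fluxes $J_r$ and $J_r'$. We compare them by relative entropy, a standard tool for reaction systems (see, e.g., Fischer, 2017). Put

$$
\eta=\log y-\log x,\qquad D=\sum_ix_i\psi(\eta_i),\qquad\psi(s)=1+(s-1)e^s.
$$

By Theorem 3.2, the quantities $D$, $|\eta|^2$, $|y-x|^2$ and $\eta\cdot(y-x)$ agree up to constant factors. Differentiation gives

$$
\dot D=\sum_r(\gamma_r\cdot\eta)(J_r'-J_r)+\eta\cdot\big(h(t,y,p)-h(t,x,p)\big)-(e^\eta-1-\eta)\cdot\dot x.\tag{7}
$$

Suppose $\kappa_r>0$, and let $R_r\ge0$ be the reverse rate along $x$. Then

$$J_r'=\frac{\kappa_r'}{\kappa_r}\left[J_re^{\alpha_r\cdot\eta}+R_r\big(e^{\alpha_r\cdot\eta}-e^{\beta_r\cdot\eta}\big)\right].$$

The second term may be arbitrarily large, but its product with $\gamma_r\cdot\eta$ is nonpositive. Hence

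$$
(\gamma_r\cdot\eta)(J_r'-J_r)\le|\gamma_r\cdot\eta|\,|J_r|\,\Big|\frac{\kappa_r'}{\kappa_r}e^{\alpha_r\cdot\eta}-1\Big|.\tag{8}
$$

Only net rates remain. This gives an explicit enclosure from one reference trajectory and one additional differential equation.

**THEOREM 4.1.** *Fix $p$, $k>0$ and $\omega>0$. Let $x_{\min}(t)=\min_ix_i(t,k,p)$, and let $L_h$ be a Lipschitz constant of $h$ on $[0,x^U]^n$ in the 1-norm. Define $s=2v/\sqrt{x_{\min}}$, where $v(0)=0$ and*

$$
\dot v=\frac1{\sqrt{x_{\min}}}\Big[\sum_r|\gamma_r|_1|J_r|\big(e^{\omega+|\alpha_r|_1s}-1\big)+\big(|\dot x|_1+2L_h|x|_1\big)s\Big].\tag{9}
$$

*As long as $s<1$, every $k'$ with $|\log k'-\log k|\le\omega$ satisfies*

$$e^{-s(t)}x(t,k,p)\le x(t,k',p)\le e^{s(t)}x(t,k,p).$$

*There is $\omega_0>0$, independent of $(k,p)$, such that $s\le C\omega<1$ on $[0,1]$ whenever $\omega\le\omega_0$.*

*Proof.* Since $\psi(\sigma)\ge\min\{\sigma^2,1\}/4$, the condition $4D<x_{\min}$ implies $|\eta|\le2\sqrt{D/x_{\min}}<1$. For $|\sigma|\le1$ we have $|e^\sigma-1|\le2|\sigma|$ and $0\le e^\sigma-1-\sigma\le\sigma^2$. By (7) and (8), $\sqrt D$ is therefore a subsolution of (9) wherever $0<4D<x_{\min}$. Scalar comparison gives $\sqrt D\le v$ as long as $s<1$, which proves the enclosure.

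For $s,\omega\le1$ we have $\dot v\le C(1+\sum_r|J_r|)(\omega+v)$. Gronwall's inequality and Theorem 3.5 complete the proof. □

### 4.2. UNIFORM ANALYTICITY

For higher order information we use a norm that measures turnover. On absolutely continuous functions $\eta:[0,1]\to\mathbb C^n$, put

$$
\|\eta\|_k=|\eta(0)|+\int_0^1\Big(|\dot\eta|+\sum_r\kappa_r|\gamma_r\cdot\eta|\Big)dt.
$$

This norm is complete and dominates the supremum norm. Fix $(k,p^*)$ and let $\mu$ be the corresponding potential. By (2) and Theorem 3.5, $\|\mu\|_k\le C$.

Define the entire functions

$$
G_r(t,\nu,p)=\lambda_r(t,\nu,p)\,e^{g-\nu}\circ\gamma_r,\qquad
G_0(t,\nu,p)=\dot g+e^{g-\nu}\circ h(t,e^{\nu-g},p).
$$

The potential for the parameters $(k\circ(1+z),p)$ is the zero of

$$
\mathcal N(\nu;z,p)=\Big(\nu(0)-g(0,p)-\log x_0(p),\ \ \dot\nu+\sum_r(1+z_{j(r)})\kappa_r(\gamma_r\cdot\nu)G_r-G_0\Big),
$$

regarded as a map into $\mathbb C^n\times L^1$. The rate constants occur only in the linear maps $\nu\mapsto\kappa_r\gamma_r\cdot\nu$, which have norm at most one. Thus $\mathcal N$ is holomorphic and bounded by $C$ on a ball about $(\mu;0,p^*)$ whose radius is independent of $(k,p^*)$. By Cauchy's estimates, its first two derivatives are bounded by $C$ on the ball of half that radius.

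**LEMMA 4.2.** *The derivative $\mathcal A=\partial_\nu\mathcal N(\mu;0,p^*)$ is invertible, and $\|\mathcal A^{-1}\|\le C$.*

*Proof.* The equation $\mathcal A\eta=(\eta_0,f)$ is the linear initial value problem

$$
X\dot\eta=-\sum_r\kappa_r\lambda_r\gamma_r(\gamma_r\cdot\eta)+X(f+M\eta),\qquad\eta(0)=\eta_0,
$$

where $M(t)=\partial_\nu G_0-\sum_r\kappa_ra_r\,\partial_\nu G_r$. It has a unique solution. Its coefficients are real, so it suffices to estimate the solution for real data.

By Theorem 3.5, $\int_0^1\|M\|\le C$ and $X$ has total variation at most $C$. Given $\delta_1>0$, we can therefore partition $[0,1]$ into intervals on which $X$ varies by at most $\delta_0$ and $\int\|M\|\le\delta_1$, with their number bounded independently of $(k,p^*)$. On such an interval $[s,t]$, Lemma 3.4 gives

$$
\sup_{[s,t]}|\eta|+\int_s^t\Big(|\dot\eta|+\sum_r\kappa_r|\gamma_r\cdot\eta|\Big)
\le C\Big(|\eta(s)|+\int_s^t|f|+\delta_1\sup_{[s,t]}|\eta|\Big).
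$$

Fix $\delta_1$ small enough to absorb the last term, and apply the estimate to the intervals in succession. □

**THEOREM 4.3.** *There is $\rho\in(0,1)$ such that, for every $k\in[0,\infty)^q$, $p^*\in P$ and $t\in[0,1]$, the maps*

$$(z,p)\mapsto x(t,k\circ(1+z),p),\qquad (z,p)\mapsto\mu(t,k\circ(1+z),p)$$

*extend holomorphically to $|z|<\rho$, $|p-p^*|<\rho$, and are bounded there by $C$. Moreover,*

$$
\|\mu(\cdot,k\circ(1+z),p)-\mu(\cdot,k,p^*)\|_k\le C(|z|+|p-p^*|).\tag{10}
$$

*Proof.* Let $T(\nu)=\nu-\mathcal A^{-1}\mathcal N(\nu;z,p)$ and $\omega=|z|+|p-p^*|$. The derivative bounds and Lemma 4.2 give

$$\|T(\mu)-\mu\|_k\le C\omega,\qquad\|T'(\nu)\|\le C(\|\nu-\mu\|_k+\omega).$$

Choose a small ball about $\mu$, and then a small $\rho$, both of fixed size. Then $T$ maps the ball into itself with contraction factor $1/2$. Its iterates from $\mu$ are holomorphic in $(z,p)$ and converge uniformly to a fixed point $\nu$ with $\|\nu-\mu\|_k\le C\omega$. For real admissible parameters, uniqueness for (1) identifies $\nu$ with the potential. Finally, $x=e^{\nu-g}$. □

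**COROLLARY 4.4.** *Let $k^*>0$ and $p^*\in P$, and let $x^{[d]}$ be the Taylor polynomial of total degree $d$ of $x(t,\cdot,\cdot)$ at $(k^*,p^*)$. If $\omega\le\rho/2$, then on the box $|k_j/k_j^*-1|\le\omega$, $|p-p^*|\le\omega$,*

$$|x-x^{[d]}|\le C(\omega/\rho)^{d+1}.$$

*In particular, $x^{[1]}\mp C(\omega/\rho)^2$ are affine under- and overestimators of the states, with a gap that is independent of $t$ and $k^*$.*

*Proof.* Apply Cauchy's estimates on complex lines through the center, and sum the geometric tail. □

These estimators can serve as the state relaxations in the construction of Singer and Barton (2006).

*Remark 4.5.* If $h=0$ and the $b_r^\pm$ do not depend on $t$, then $x(t,k,p)=x(1,tk,p)$ for all $t\ge0$. The analyticity of $x$ and Corollary 4.4 then hold on the infinite horizon with the same constants.

## 5. Unbounded Rate Constants

Corollary 4.4 allows boxes of fixed relative width, but infinitely many are needed to cover $(0,\infty)^q$. The next theorem truncates the range. It requires no assumption on the relative sizes of the rate constants.

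**THEOREM 5.1.** *Let $\Lambda\ge1$ and $k\in[0,\infty)^q$. Obtain $k'$ by projecting each $k_j$ onto $[\Lambda^{-1},\Lambda^{q+1}]$. Then*

$$|x(t,k,p)-x(t,k',p)|\le C\Lambda^{-1/8}\qquad\text{for }\Lambda^{-1/2}\le t\le1.$$

*Proof.* We may assume that $\Lambda$ is large. Some interval $(\Lambda^i,\Lambda^{i+1})$ with $0\le i\le q$ contains no $k_j$. Put $R=\Lambda^i$, $\tau=R^{-1}\Lambda^{-1/2}$, and $I=\{r:\kappa_r\ge R\Lambda\}$. For $r\in I$ we also have $\kappa_r'\ge R\Lambda$. For $r\notin I$, the constants $\kappa_r,\kappa_r'$ are at most $R$, and they are either equal or both at most $1/\Lambda$.

We first show that the reactions in $I$ are nearly equilibrated at every $t\ge\tau$. By (2) and (4), some $s\in[t-\tau,t]$ satisfies

$$\max_I|a_r(s)|\le C(R\Lambda\tau)^{-1/2}=C\Lambda^{-1/4}.$$

Treat the other reactions in (3) as forcing. The forcing is at most $CR$, so its integral over $[s,t]$ is at most $C\Lambda^{-1/2}$. As long as $X$ stays within $\delta_0$ of $X(s)$, Lemma 3.4 shows that $x$ and $\mu$ move by at most $C\Lambda^{-1/4}$. For large $\Lambda$, continuity extends this to all of $[s,t]$. Hence $\max_I|a_r(t)|\le C\Lambda^{-1/4}$.

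The same argument applies to $y=x(\cdot,k',p)$. In the notation of Section 4.1, it follows that

$$|\gamma_r\cdot\eta(t)|\le C\Lambda^{-1/4}\qquad(r\in I,\ t\ge\tau).\tag{11}$$

At time $\tau$,

$$y-x=\sum_{r\in I}\gamma_r\int_0^\tau(J_r'-J_r)\,dt+O(\Lambda^{-1/2}),$$

and the integrals are bounded by Theorem 3.5. Taking the inner product with $\eta(\tau)$ gives $D(\tau)\le C\Lambda^{-1/4}$.

For $t\ge\tau$, estimate (7) using (11) for $r\in I$, and (8) for the other reactions with $\kappa_r=\kappa_r'$. The remaining fluxes are $O(1/\Lambda)$. Thus

$$
\dot D\le C\Big(1+\sum_r|J_r|\Big)D+C\Lambda^{-1/4}\sum_{r\in I}(|J_r|+|J_r'|)+C\Lambda^{-1}.
$$

Gronwall's inequality and Theorem 3.5 give $D\le C\Lambda^{-1/4}$ on $[\tau,1]$. Since $|y-x|^2\le CD$, the theorem follows. □

## 6. The Polynomial-Time Algorithm

The algorithm has two parts: an integrator whose cost is polynomial in the logarithm of the stiffness, and a search over boxes. Finitely many constants of the fixed model are built into it.

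### 6.1. NUMERICAL INTEGRATION

**LEMMA 6.1.** *Given an integer $B$ and rational $(k,p)\in[0,2^B]^q\times P$, one can compute a rational piecewise polynomial within $2^{-B}$ of $x(\cdot,k,p)$ on $[0,1]$, in time polynomial in $B$ and the length of $(k,p)$.*

*Proof.* Assume $B$ is large and put $\delta=2^{-2B}$. We use Newton's method with continuation in the horizon.

For $\sigma\in[0,1]$, the function $\mu^\sigma(t)=\mu(\sigma t)$ is the potential of the model with data $\sigma h(\sigma t,x,p)$ and $b_r^\pm(\sigma t,p)$, at rate constants $\sigma k$. With $(p,\sigma)\in P\times[0,1]$ as parameter, this is a single model satisfying (A1)–(A3). Section 4 therefore applies uniformly in $\sigma$. Applying Theorem 4.3 at $\sigma=1$, with every $z_j=\sigma-1$, shows that $\mu$ extends holomorphically to each disc $|t'-t|<\rho t$, $0<t\le1$, with bound $C$. The same then holds for each $\mu^\sigma$.

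*Trial space.* Fix a positive rational $\rho'\le\rho/8$ and use the mesh points $0$ and $\tau_i=(1-\rho')^i$, $0\le i\le N$. Let $\mathcal S$ consist of the continuous real functions that are polynomials of degree at most $N$ on each cell. Approximate $\dot\mu^\sigma$ by zero on $[0,\tau_N]$, and on each other cell by its Taylor polynomial of degree $N-1$ at the right endpoint. Integrate from $\mu(0)$. Since $|\dot\mu^\sigma|\le C2^B$, the resulting error in $\|\cdot\|_{\sigma k}$ is at most

$$C2^B(N4^{-N}+2^B\tau_N).$$

This is at most $\delta$ for some $N=O(B)$.

*One Newton step.* Fix $\sigma$. Write $\mathcal N$ for its residual map and $\|\cdot\|$ for $\|\cdot\|_{\sigma k}$. Let $\nu\in\mathcal S$ have error $e=\|\nu-\mu^\sigma\|\le e_0$, where $e_0$ is a small constant. Let $\mathcal R(\nu')$ be the norm of

$$\mathcal N(\nu)+\mathcal N'(\nu)(\nu'-\nu)=\big(\nu'(0)-\mu(0),\ \dot\nu'+M(t)\nu'+f(t)\big).$$

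By Lemma 4.2 and the derivative bounds, $\mathcal N'(\nu)$ and its inverse are bounded by $C$, and $\mathcal R(\mu^\sigma)\le Ce^2$. Hence

$$
c\|\nu'-\mu^\sigma\|-C(e^2+\delta)\le\mathcal R(\nu')\le C\|\nu'-\mu^\sigma\|+C(e^2+\delta).\tag{12}
$$

We make two changes to $\mathcal R$. Each preserves (12) on $\mathcal S$, with different constants.

First, replace $\mu(0)$ by a rational vector, and $M,f$ by rational piecewise polynomials, with uniform error $\delta$. This only requires truncating the series for $e^a$, $(e^a-1)/a$ and their derivatives after $O(B)$ terms, at bounded polynomial arguments. It changes $\mathcal R(\nu')$ by at most $C\delta(1+\|\nu'-\mu^\sigma\|)$.

Second, replace the $L^1$ norm by a sum of Riemann sums, one for each component on each cell. For a polynomial $\varphi$ of degree $d\ge1$ on $[0,1]$, Markov's inequality $\sup|\varphi'|\le2d^2\sup|\varphi|$ implies $\sup|\varphi|\le8d^2\int|\varphi|$. Thus $32d^4$ equally spaced points give $\int|\varphi|$ with relative error at most $1/2$. Here $d=O(B^2)$.

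Minimizing the modified $\mathcal R$ over $\mathcal S$ is a linear program of polynomial size. By (12) and the approximation property of $\mathcal S$, its solution has error

$$e'\le C_1(e^2+\delta).\tag{13}$$

Represent the solution by its initial value and the coefficients of its derivative on each cell, rescaled to $[0,1]$. These numbers are at most $2^{O(B)}$ in magnitude, and rounding them to $O(B)$ bits preserves (13) after enlarging $C_1$. Bit lengths therefore do not grow from step to step.

*Continuation.* Take $e_0\le1/(4C_1)$ and $B$ so large that $C_1\delta\le e_0/4$. One step then reduces an error of at most $e_0$ to at most $e_0/2$. At $\sigma=2^{-2B}$, a constant function close to $\mu(0)$ is an adequate start. By (10), after each step we may multiply $\sigma$ by a fixed factor greater than one while keeping the error below $e_0$. We reach $\sigma=1$ in $O(B)$ steps, and $O(B)$ further steps give error $C\delta$. Truncating the series for $e^{\nu-g}$ yields the required approximation of $x$. □

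### 6.2. GLOBAL SEARCH

We use the fact that feasibility of a system of rational polynomial inequalities in a fixed number of real variables is decidable in time polynomial in their number, degrees and bit lengths (Renegar, 1992).

*Proof of Theorem 2.2.* Let $B$ be the length of the instance plus $\lceil\log_2(1/\varepsilon)\rceil$, with $\varepsilon<1$. On any fixed bounded complex set, the $\phi_{il}$, the $\ell_i$ and their gradients are at most $2^{O(B)}$.

Choose $\Lambda=2^{O(B)}$ so that every $t_l\ge\Lambda^{-1/2}$ and all finite nonzero endpoints of $K$ lie in $(\Lambda^{-1},\Lambda^{q+1})$. The projection of Theorem 5.1 then maps $K$ into $K'=K\cap[\Lambda^{-1},\Lambda^{q+1}]^q$. For a large enough such $\Lambda$, it changes every $F_i$ by at most $\varepsilon/8$. On the initial interval $[0,\Lambda^{-1/2}]$, this uses only the bound on the integrands.

Put $d_0=q+n_p$. Partition $K'\times P$ into $O(B^q)$ rational boxes, each contained in a box of Corollary 4.4 with $\omega=\rho4^{-d_0}$. By Theorem 4.3 and Cauchy's estimates, each $F_i$ differs on each box from its Taylor polynomial of degree $d$ by at most $2^{O(B)}4^{-d_0d}$. Tensor interpolation at $(d+1)^{d_0}$ equally spaced points reproduces that polynomial. The interpolation operator has norm at most $2^{d_0d}$, since the univariate Lagrange polynomials are bounded by the binomial coefficients $\binom dj$. Take $d=O(B)$ and compute the nodal values to $O(B)$ bits by Lemma 6.1. This produces rational polynomials $\Pi_i$ with $|\Pi_i-F_i|\le\varepsilon/8$ on the box.

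On each box, consider minimizing $\Pi_0$ subject to $\Pi_i\le\varepsilon/4$ for $i\ge1$. The projection of a feasible point $(k,p)$ of Problem 2.1 is feasible for one of these problems, with $\Pi_0\le F_0(k,p)+\varepsilon/4$. If all of them are infeasible, we may therefore declare infeasibility.

Otherwise, bisect on the objective value to find a box with a nonempty feasible sublevel set, at a level within $\varepsilon/8$ of the least minimum. Then bisect on the coordinates to locate a point of this set. The $F_i$ have Lipschitz constants $2^{O(B)}$ on the box. Hence $O(B)$ bisections give a rational point of the box at which each $F_i$ is within $\varepsilon/8$ of its value at a point of the set. There $F_i\le\varepsilon/2$ for $i\ge1$ and $F_0\le F^*+5\varepsilon/8$. Return this point and its value of $\Pi_0$. Every step takes polynomial time. □

*Remark 6.2.* Some initial concentrations may be zero. Let $Z$ be a set of species such that each of the $m$ reactions involving a member of $Z$ is an isomerization between two members of $Z$. Then Theorem 2.2 needs only $x_{0,i}\ge0$ for $i\in Z$. Indeed, $x$ stays nonnegative, and replacing $x_i$ by $x_i+e^{-g_i}$ for $i\in Z$ leaves every $J_r$ unchanged. The new states start positive and are bounded above. The new $h$ satisfies $h+C_1x\ge0$ along solutions, and the new data are built from polynomials and their exponentials. The proofs use nothing more. This covers the reversible series reaction of Singer and Barton (2006, Section 7.2), started from pure reactant, with equilibrium constants in a compact subset of $(0,\infty)$.

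## 7. Undecidability without the Physical Assumptions

**THEOREM 7.1.** *There are two models with $h=0$ and $q=1$ such that*

*(i) the first satisfies (A1) and (A3), and all its concentrations stay in $[1/4,3/4]$;*

*(ii) the second satisfies (A1) and (A2), and has $x_0(p)\ge0$ on $P$.*

*For each of them, no algorithm finds ε-solutions of all unconstrained least-squares instances with $K=[0,\infty)$ and the single observation time $t=1$.*

Polynomial and kinetic differential equations are known to simulate computation (Graça et al., 2008; Fages et al., 2017). We need a specific form of this fact, which we obtain by the method of Richardson (1968). By Matiyasevich (1993), there are an undecidable set $\mathcal H$ of positive integers and an integer polynomial $Q$ such that $N\in\mathcal H$ exactly when $Q(N,y_1,\dots,y_s)=0$ has a solution in positive integers.

**LEMMA 7.2.** *There is a polynomial system $\dot\zeta=f(\zeta)$, with $f$ pointing strictly into $[0,1]^d$ on every face, that has a solution $\zeta:[0,\infty)\to[1/4,3/4]^d$ with the following property. For a computable sequence of rational points $\zeta^N\in[0,1]^4$,*

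$$\inf_{\tau\ge0}\big|(\zeta_1,\dots,\zeta_4)(\tau)-\zeta^N\big|_2$$

*is zero if $N\in\mathcal H$, and at least $c/N^2$ otherwise. The coefficients and $\zeta(0)$ are computable in polynomial time.*

*Proof.* Choose an integer polynomial $M$ with $M(y)\ge1+|\nabla Q(y')|_2^2$ whenever $|y-y'|\le1/2$. Put

$$\Psi(y)=Q(y)^2+M(y)\sum_{j=0}^s\sin^2\pi y_j.$$

If $\bar y$ is a nearest integer vector to $y$, then $\Psi(y)\ge Q(y)^2+4M(y)|y-\bar y|_2^2$. Thus $\Psi(y)<1/4$ forces $|Q(\bar y)|<1$, and so $Q(\bar y)=0$. By Weyl's equidistribution theorem, the curve

$$y_j(t)=1+\frac{\cos^2(t^{j+1})}{\sin^2(t^{j+1})+e^{-t}},\qquad 0\le j\le s,$$

is dense in $[1,\infty)^{s+1}$. The distance from $(N,0)$ to the curve $(y_0,\Psi(y))$ is therefore zero if $N\in\mathcal H$, and at least $1/4$ otherwise.

Introduce a variable for every subexpression, including the reciprocals of the denominators and a cosine for each sine. Then $y_0$ and $\Psi(y)$ are the first two components of a global solution $z(t)\in\mathbb R^l$, $l\ge2$, of an autonomous polynomial system. Replace each $z_i$ by the pair $(\cos\theta_i,\sin\theta_i)$, where $\theta_i=2\arctan z_i$. We have $z_i=\sin\theta_i/(1+\cos\theta_i)$ and $\dot\theta_i=(1+\cos\theta_i)\dot z_i$. Multiplying the field by a high power of $\prod_i(1+\cos\theta_i)$ makes it polynomial. This factor is positive and bounded along the orbit, so it only reparameterizes $[0,\infty)$.

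The new orbit $\xi$ lies in $[-1,1]^{2l}$ and satisfies $|\xi|_2^2=l$. The point $(N,0)$ becomes a rational point, and the gap $1/4$ becomes at least $c/N^2$. Subtract a large multiple of $(|\xi|_2^2-l)\xi$ from the field. This leaves the orbit unchanged and makes the field point strictly into $[-l,l]^{2l}$. Finally, map this cube affinely onto $[0,1]^d$, with $d=2l$. □

*Proof of Theorem 7.1.* (i) For large $M$, the polynomials $A_i^+=f_i+M\zeta_i$ and $A_i^-=-f_i+M(1-\zeta_i)$ are positive on the unit cube, and $f_i=(1-\zeta_i)A_i^+-\zeta_iA_i^-$. A polynomial that is positive on the cube has positive coefficients in every Bernstein basis of sufficiently high degree $e$. Thus

$$A_i^\pm=\sum_\nu a_{i\nu}^\pm\prod_j\zeta_j^{\nu_j}(1-\zeta_j)^{e-\nu_j},\qquad a_{i\nu}^\pm>0.$$

Take species $X_i,\bar X_i$, complexes $\mathcal C_\nu=\sum_j(\nu_jX_j+(e-\nu_j)\bar X_j)$, and reactions

$$\bar X_i+\mathcal C_\nu\rightleftharpoons X_i+\mathcal C_\nu$$

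with constants $ka_{i\nu}^\pm$. Start from $(\zeta(0),1-\zeta(0))$. The state at $t=1$ is $(\zeta(k),1-\zeta(k))$. The infimum of $\sum_{i\le4}(x_i(1)-\zeta_i^N)^2$ is zero for $N\in\mathcal H$, and at least $c/N^4$ otherwise. An algorithm for ε-solutions would decide $\mathcal H$.

(ii) We run the same mechanism at trace concentrations, driven by buffers. Replace its reactions by

$$\bar X_i+\mathcal C_\nu+U_{i\nu}^+\rightleftharpoons X_i+\mathcal C_\nu+U_{i\nu}^-,$$

with both constants equal to $k$ and with initial buffer concentrations $a_{i\nu}^\pm$. Call $X_i,\bar X_i$ the trace species, and put $u=d^{-1}\sum_i(x_i+\bar x_i)$.

Add a substrate $S$. For each trace species $Y$ and each complex $\mathcal C$ of $de$ trace molecules, add the reaction $S+Y+\mathcal C\rightleftharpoons2Y+\mathcal C$ with equal forward and reverse constants. By the multinomial theorem, these constants can be chosen so that the total net rate for $Y$ is $k\Gamma u^{de}x_Y(x_S-x_Y)$, where $\Gamma$ is fixed below. Assumption (A1) holds with unit weights, and (A2) holds with $g=0$. Start the trace species at $p\,(\zeta(0),1-\zeta(0))$ and the substrate at $1-dp$, where $p\in P=[0,u_0]$ and $u_0=1/(4d)$.

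For $p=0$ the trace species remain absent. For $p>0$, let $\xi=(x,\bar x)/u$ and change time by $d\tau/dt=ku^{de}$. Let $U$ be the vector of buffer concentrations. Let $\tilde f(\xi;U)$ be the field of model (i) at $k=1$, with $U$ in place of the constants $a^\pm_{i\nu}$. The vectors $\xi$ and $U$ are bounded, and $x_S=1-du$. With primes denoting derivatives in $\tau$, homogeneity gives

$$
u'=\Gamma u\Big(1-du-\frac{u|\xi|_2^2}{d}\Big),\qquad
\xi'=\tilde f(\xi;U)+O(\Gamma u),\qquad U'=O(u).
$$

Since $|\xi|_2\le d$, we have $u'\ge\Gamma u/2$ whenever $u\le u_0$. So if $u(\tau)<u_0$, then $u(\tau_1)\le u(\tau)e^{-\Gamma(\tau-\tau_1)/2}$ for all $\tau_1\le\tau$, and $U-U(0)=O(u)$ on $[0,\tau]$. Take $\Gamma=2L+2$, where the integer $L$ is a Lipschitz constant of $\tilde f(\cdot;U(0))$ on $[0,d]^{2d}$. Gronwall's inequality yields

$$|\xi(\tau)-(\zeta,1-\zeta)(\tau)|\le Cu(\tau)\qquad\text{whenever }u(\tau)<u_0.\tag{14}$$

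Every pair $(\tau,u^*)$ with $\tau\ge0$ and $0<u^*<u_0$ is attained at $t=1$. Indeed, $u(\tau)$ is continuous in $p$, is at most $pe^{\Gamma\tau}$, and is at least $u^*$ when $p=u^*$. This gives a suitable $p$, and we then take $k=\int_0^\tau u^{-de}$.

Let $\Delta_N$ be the infimum of the Euclidean distance between $(u,x_1,\dots,x_4)$ at $t=1$ and $u^*(1,\zeta^N)$, where $0<u^*<u_0/2$. By (14) and Lemma 7.2,

$$
\begin{aligned}
\Delta_N&\le C(u^*)^2&&\text{if }N\in\mathcal H,\\
\Delta_N&\ge\min\{u^*/2,\ cu^*/N^2-C(u^*)^2\}&&\text{otherwise.}
\end{aligned}
$$

Taking $u^*$ to be a small fixed rational multiple of $N^{-2}$ separates the two cases by a computable gap. Since $\Delta_N^2$ is the optimal value of a least-squares instance, an algorithm would again decide $\mathcal H$. □

## 8. Conclusions

Over unbounded ranges of rate constants, conservation of mass bounds the states but does not make global optimization possible. Detailed balance, together with positive initial concentrations and a compact range of equilibrium constants, does. These conditions bound the net turnover of all reactions, and the net turnover controls the growth of perturbations. For a fixed model, boxes of fixed relative width then suffice at every stiffness, and the global problem is solvable in polynomial time.

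The algorithm of Section 6 has not been implemented, and its constants may be very large. The enclosure of Theorem 4.1, by contrast, contains no unknown constants and can be integrated along with a reference trajectory. Estimating the constants in terms of the stoichiometry, and identifying further classes of mechanisms that tolerate zero initial concentrations, remain open.

## Appendix A: Proof of Lemma 3.1

Replace $E$ by its minimum over permutations of the coordinates. Consider nonincreasing sequences $\sigma=(w_1,\dots,w_j)$ in $[-1,0]$, with $0\le j\le n$. Let $\bar\sigma$ be the last entry, or $0$ for the empty sequence, and let $\sigma v$ be the extension of $\sigma$ by $v\le\bar\sigma$.

Define numbers $\delta(\sigma)>0$ and finite sets $T(\sigma)$ by descending induction on $j$. For $j=n$, put $\delta(\sigma)=E(\sigma)/2$. For $j<n$, the intervals $I_v=(v-\delta(\sigma v),v+\delta(\sigma v))$, $v\in[-1,\bar\sigma]$, cover $[-1,\bar\sigma]$. Select a finite subcover with no redundant member. Let $T(\sigma)$ consist of its centers together with $\bar\sigma$, and put $\delta(\sigma)=\frac12\min_{v\in T(\sigma)}\delta(\sigma v)$.

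Call $w=(w_1,\dots,w_n)$ a *path* if $w_j\in T(w_1,\dots,w_{j-1})$ for every $j$. Along a path, the numbers $\delta_j=\delta(w_1,\dots,w_j)$ increase with $j$. Let $W$ be the set of all permutations of paths. Give each permutation of the path $w$ the offset

$$c_w(L)=\sum_{j=1}^ne^{L(w_j-\delta_j)}.$$

Suppose the lemma fails along a sequence $L\to\infty$, at points $u^L$. Put $y=e^{Lu^L}$. Since the offsets are invariant under permutation, a maximizer is ordered like $y$. After passing to a subsequence and permuting coordinates, we may assume that the offending maximizer $w$ is a fixed path, that $y_1\ge\dots\ge y_n$, and that $u^L\to u$. We show by induction that $|u_j-w_j|\le\delta_j$ for all $j$. This gives $|u-w|\le E(w)/2$, a contradiction.

Let $\sigma=(w_1,\dots,w_{j-1})$, and call $v\in T(\sigma)$ *available* if $v-\delta(\sigma v)<u_j$. An available $v$ exists: take $\bar\sigma$ if $u_j\ge\bar\sigma$, and use the subcover otherwise. For available $v$, the sequence $(\sigma,v,\dots,v)$ is a path whose offset terms from position $j$ onward are $o(y_j)$. Comparing it with the maximizer $w$ gives

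$$
0<e^{L(w_j-\delta_j)}\le(w_j-v)\sum_{i\ge j}y_i+o(y_j).
$$

Two conclusions follow. The right side is $O(y_j)$, so $w_j-\delta_j\le u_j$. The right side is also positive, so every available $v$ satisfies $v\le w_j$.

Suppose that $u_j>w_j+\delta_j$. If $w_j=\bar\sigma$, this contradicts $u_1\le0$ when $j=1$, and $u_j\le u_{j-1}\le w_{j-1}+\delta_{j-1}$ when $j>1$. If $w_j<\bar\sigma$, then $\bar\sigma$ is not available, so $u_j$ lies in a member $I_v$ of the subcover. This interval extends farther to the right than the member $I_{w_j}$ and cannot contain it. Hence $v>w_j$, although $v$ is available. This contradiction completes the induction. □
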